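# THE LIMITS OF CALIBRATING THE PERTURBED OPTIMIZER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Perturb-and-MAP adds noise to the scores of the elements of a combinatorial structure and returns the best structure. It rarely samples the Gibbs distribution, and two repairs are available: a different noise law, and a calibration that replaces the scores by other scores. We bound what the two can achieve together, allowing dependent noise and calibrations that need be neither continuous nor computable. For $n\times n$ assignments with $n$ sufficiently large, every noise law stays at total variation distance $1-e^{-\Omega(n)}$ from some Gibbs distribution, whatever scores it is given. Uncalibrated Gumbel noise is therefore optimal in the worst case up to the constant in the exponent. The same lower bound holds for spanning trees of large complete graphs and square grids on $n$ vertices. For $k$-subsets, a constant error remains once $k$ and $n-k$ are large. In contrast, the error can be made arbitrarily small on the spanning trees of any series-parallel graph.

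## 1 INTRODUCTION

A perturbed optimizer draws a subset, a spanning tree or an assignment by solving one optimization problem with noisy scores (Papandreou & Yuille, 2011). Anonymous (2027) classifies the matroids for which some noise law makes the draw follow the Gibbs distribution at every score vector, and proves that no noise law does so for assignments of three or more rows. That work then turns to calibration. It finds temperatures that are exact to first order at zero scores, and randomized calibrations that are exact to second order.

Its impossibility results treat the two repairs separately. The classification allows any noise but leaves the scores unchanged. The second-order obstructions allow the scores to change but concern independent identically distributed noise.

> *How close can the perturbed optimizer come to the Gibbs distribution when the noise law and the calibration are both chosen optimally?*

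The combination is stronger than the classification suggests. Among simple graphs, only cacti have an exact noise law for their spanning trees. With calibration, every series-parallel graph can be sampled to any accuracy, uniformly in the scores (Theorem 2). In particular, calibration removes one of the two obstructions behind the classification, a matroid with five bases.

On large instances the combination still fails (Theorem 1). For assignments, and for spanning trees of complete graphs and square grids, the best worst-case overlap with the Gibbs distribution is exponentially small in the number of rows or vertices. Choosing among subexponentially many draws does not help (Corollary 1). For subsets, the error is bounded away from zero.

The difficulty is that a calibration destroys any link between the scale of the noise and that of the scores. The noise may have many widely separated scales, as it does in our construction for series-parallel graphs. We first show that a noise law that can be calibrated must produce a nearly Gibbs distribution at *every* input. We then feed the optimizer the negative of an independent copy of its own noise, which tests the noise at whatever scales it has.

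## 2 PRELIMINARIES

A structure set is a nonempty $\mathcal X\subseteq\{0,1\}^E$ with $E$ finite. Its Gibbs distribution at $\theta\in\mathbb R^E$ is $p_\theta(x)\propto e^{\langle\theta,x\rangle}$. A noise law $\nu$ is any probability law on $\mathbb R^E$. For $\xi\sim\nu$, the perturbed optimizer at $\eta$ is $x^*(\eta)=\arg\max_{x\in\mathcal X}\langle\eta+\xi,x\rangle$, with ties broken lexicographically. Its law is $Q^\nu_\eta$. The overlap of two distributions is $\sum_x\min\{p(x),q(x)\}=1-\mathrm{TV}(p,q)$.

**Definition 1** (calibrated error). The calibrated errors of a noise law and of a structure set are
$$\delta(\mathcal X,\nu)=\sup_\theta\inf_\eta\mathrm{TV}(p_\theta,Q^\nu_\eta),\qquad \delta(\mathcal X)=\inf_\nu\delta(\mathcal X,\nu).$$

The noise law is chosen before $\theta$, while $\eta$ may be any function of $\theta$ and $\nu$. This includes temperatures that depend on the scores.

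A fiber of $\mathcal X$ is a nonempty structure set obtained by fixing some coordinates and dropping them. The bases of any minor of a matroid form a fiber of its set of bases (Oxley, 2011, Chapter 3).

## 3 THE CALIBRATED ERROR

### 3.1 Lower Bounds

**Theorem 1** (limits of calibration). *There are constants $c>0$ and $n_0$ such that the following hold.*

*(a) For $n\times n$ assignments with $n\ge n_0$, $\delta\ge1-e^{-cn}$.*

*(b) For the spanning trees of a connected graph with a $g\times g$ grid minor, $g\ge n_0$, $\delta\ge1-e^{-cg^2}$.*

*(c) For the $k$-subsets of $[n]$ with $\min\{k,n-k\}\ge n_0$, $\delta\ge c$.*

Part (b) applies to $K_n$ with $g=\lfloor\sqrt n\rfloor$. By the grid theorem (Robertson & Seymour, 1986), it also shows that $\delta\to1$ as the treewidth grows.

Parts (a) and (b) rest on a configuration of five outcomes: the four values of two binary choices, and an apex that competes with all four. Under a Gibbs distribution the two choices are independent given that the apex loses. This fails when the noise separating the apex from one of the four outcomes is much smaller than the noise in the two choices, because the apex then takes mass from that outcome alone. We find such a configuration for any noise law (Appendix B). In assignments, long alternating cycles enlarge the noise of the choices. In graphs, networks of parallel paths shrink the noise of the apex.

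Part (c) needs a different argument. A variance comparison forces the noise to be logistic in a large-population limit, and logistic noise fails on four elements (Appendix D).

### 3.2 Products

The five-outcome argument gives a positive error on one instance. The next theorem amplifies it, even though the noise may couple the factors and the calibration of each factor may depend on the scores of all the others.

**Proposition 1** (direct product). *If $\delta(\mathcal X)>0$, there is $c_{\mathcal X}>0$ with $\delta(\mathcal X^m)\ge1-e^{-c_{\mathcal X}m}$ for every $m\ge1$.*

**Corollary 1** (several draws). *For $n\times n$ assignments with $n\ge n_0$ and any noise law, some $\theta$ has the following property. Fix any $\eta_1,\dots,\eta_T$, draw once from each $Q^\nu_{\eta_t}$ under any coupling, and return one of the draws by any rule. The output has overlap at most $2Te^{-cn}$ with $p_\theta$.*

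*Proof.* By Theorem 1(a), some $p_\theta$ has overlap at most $2e^{-cn}$ with every $Q^\nu_\eta$. The output law is pointwise at most $\sum_tQ^\nu_{\eta_t}$. □

The same proof applies to spanning trees. The corollary covers the second-order exact randomized calibration of Anonymous (2027, Proposition C.3), which takes $n(n-1)$ values. It also covers resampling from importance weights, even exact ones. It concerns the law of a draw and does not bound the error of estimated marginals.

### 3.3 Upper Bounds

**Theorem 2** (what is attainable).

*(a) For the spanning trees of a connected series-parallel graph, that is, one with no $K_4$ minor, $\delta=0$.*

*(b) For $n\times n$ assignments, $\delta\le1-e^{-n}$. Independent standard Gumbel noise with $\eta=\theta$ achieves this bound.*

*(c) For the bases of a matroid of rank $r$, $\delta\le1-\frac12e^{-r}$.*

Parts (b) and (c) are short consequences of known inequalities (Appendix E). With Theorem 1 they give $1-\delta=e^{-\Theta(n)}$ for assignments, and for spanning trees of complete graphs and square grids on $n$ vertices.

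## 4 RELATED WORK

The closest results are Theorems 1 and C.1 and Proposition C.3 of Anonymous (2027). Our Lemma A.2 adapts its forcing lemma, and our five outcomes are the bases of its matroid $\mathcal M_5$. Babson et al. (2026) show that shifts of independent uniform weights cannot make the minimum spanning tree of $K_n$ uniform for $n\ge4$. Chang et al. (2022) characterize when random-coefficient choice models approximate all random utility models. There the mixing law may depend on the target, whereas our noise law may not.

In survey sampling, calibration attains prescribed inclusion probabilities (Aires et al., 2002). Rosén (1997) shows that logistic noise, or Pareto sampling, minimizes an asymptotic variance among order sampling schemes. Bondesson et al. (2006) compare its law with conditional Poisson sampling, the Gibbs distribution on subsets. Appendix D uses versions of both calculations, after a reduction from dependent to independent noise.

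The assignment argument uses the Littlewood–Offord lemma of Erdős (1945). The path networks compute the tribes function of Ben-Or & Linial (1985). Proposition 1 combines dependent random choice (Fox & Sudakov, 2011) with the entropy accounting of parallel repetition (Raz, 1998). The nested scales in Theorem 2(a) resemble those of nested logit models (McFadden, 1978).

## 5 CONCLUSION

Noise design and calibration together suffice for spanning trees at treewidth two. They fail almost completely at large treewidth and on large assignments. Our bounds concern worst-case scores, and the constants are poor: $n_0$ is very large, $c$ is very small, and the proof for subsets gives no explicit values. We do not know whether $\delta>0$ already for $2$-subsets of four elements, for spanning trees of $K_4$, or for $3\times3$ assignments.

## A REDUCTIONS

**Lemma A.1** (finite tests and densities). *If $\delta(\mathcal X)>0$, there is a finite set $\Theta$ with $\max_{\theta\in\Theta}\inf_\eta\mathrm{TV}(p_\theta,Q^\nu_\eta)\ge\delta(\mathcal X)/2$ for every $\nu$. For any $\mathcal X$, restricting to noise laws with a density does not change $\delta(\mathcal X)$.*

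*Proof.* The Gibbs family has a finite $\varepsilon$-net in total variation for each $\varepsilon>0$, and $p\mapsto\inf_\eta\mathrm{TV}(p,Q^\nu_\eta)$ is $1$-Lipschitz. This gives the first claim, and reduces the second to approximating finitely many laws $Q^\nu_\eta$.

Take a small ball around $(2^{-1},2^{-2},\dots)$ whose points all order $\{0,1\}^E$ lexicographically. Let $\zeta$ be uniform on it and independent of $\xi$. The noise $\xi+\tau\zeta$ has a density. For each $\eta$ and each realization, it yields the same output as $\xi$ once $\tau>0$ is small. Bounded convergence finishes the proof. □

From now on all noise laws have densities, so maximizers are almost surely unique.

**Lemma A.2** (forcing). *If $\mathcal X_0$ is a fiber of $\mathcal X$ and $\nu_0$ is the corresponding marginal of $\nu$, then $\delta(\mathcal X_0,\nu_0)\le\delta(\mathcal X,\nu)$. Hence $\delta(\mathcal X_0)\le\delta(\mathcal X)$.*

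*Proof.* Extend scores $\theta_0$ on the fiber to $\theta$ by putting $+\Lambda$ on the coordinates fixed to one and $-\Lambda$ on those fixed to zero. Then $p_\theta\to p_{\theta_0}$ as $\Lambda\to\infty$.

An optimum over $\mathcal X$ that lies in the fiber is optimal in the fiber. So $Q^\nu_\eta\le Q^{\nu_0}_{\eta_0}$ on the fiber, where $\eta_0$ is the restriction of $\eta$. Therefore $\mathrm{TV}(p_\theta,Q^\nu_\eta)\ge\mathrm{TV}(p_{\theta_0},Q^{\nu_0}_{\eta_0})-o(1)$, uniformly in $\eta$. □

**Lemma A.3** (every input gives a nearly Gibbs law). *For each $\mathcal X$ there is $C$ such that, if $\delta(\mathcal X,\nu)<\varepsilon$, then every $Q^\nu_\eta$ is within $C\varepsilon$ of a Gibbs distribution in total variation.*

*Proof.* Let $x=x^*(\eta)$ and $x'=x^*(\eta')$ use the same noise. When $x\ne x'$, adding the two strict optimality inequalities shows that $x'-x$ belongs to
$$S=\{z\in\mathcal X-\mathcal X:\langle\eta'-\eta,z\rangle>0\}.$$
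Only finitely many sets $S$ can occur, and the convex hull of each avoids the origin. So there is $b>0$, depending only on $\mathcal X$, with
$$\|\mathbb Ex'-\mathbb Ex\|_1\ge b\,\mathbb P(x\neq x')\ge b\,\mathrm{TV}(Q^\nu_\eta,Q^\nu_{\eta'}).$$

Gibbs marginals fill the relative interior of $\operatorname{conv}\mathcal X$ (Wainwright & Jordan, 2008, Theorem 3.3). Given $\eta$, choose $\theta$ whose marginals are within $\varepsilon$ of $\mathbb Ex$ in $\ell_1$. Then choose $\eta'$ with $\mathrm{TV}(p_\theta,Q^\nu_{\eta'})<\varepsilon$. We have $\|\mathbb Ex'-\mathbb Ex\|_1\le(|E|+1)\varepsilon$, so $C=1+(|E|+1)/b$ works. □

## B ASSIGNMENTS AND SPANNING TREES

### B.1 Pyramids

Call a structure set $\mathcal Y$ a *pyramid* if there are real functions $X,Y,Z$ of the score vector and a map $\pi:\mathcal Y\to\{00,10,01,11,*\}$ with three properties.

1. For almost every score vector, the numbers $0,X,Y,X+Y,Z$ are distinct. The image under $\pi$ of the optimal structure is $00,10,01,11$ or $*$, respectively, according to which is largest.
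2. For some vector $u$, adding $tu$ to the scores preserves $X$ and $Y$ and lowers $Z$ by $t$.
3. The image $q$ under $\pi$ of every Gibbs distribution satisfies $q_{00}q_{11}=q_{10}q_{01}$.

Let $\xi^0,\xi^1,\xi^2$ be independent copies of the noise, and put $D=\xi^1-\xi^0$ and $D'=\xi^2-\xi^0$. Write $X,Y,Z$ for the values at $D$ and $X',Y',Z'$ for those at $D'$. Let
$$\mathcal A=\{X>0,\ Y>0,\ X'<0,\ Y'<0\}.$$

**Lemma B.1** (pyramid inequality). *If $\mathcal Y$ is a pyramid and $\delta(\mathcal Y,\nu)<\varepsilon$, then, with $C$ from Lemma A.3,*
$$\mathbb P(\mathcal A,\ Z'>0)\le\mathbb P(0<X<Z)+\mathbb P(0<Y<Z)+8C\varepsilon.\tag{B.1}$$

*Proof.* First fix $\eta$ and evaluate $X,Y,Z$ at $\eta+\xi$. Let $q$ be the law of $\pi(x^*(\eta))$, and $s$ the law of $(\mathbf 1\{X>0\},\mathbf 1\{Y>0\})$. Lemma A.3 gives $|q_{00}q_{11}-q_{10}q_{01}|\le4C\varepsilon$. Applying this at $\eta+tu$ and letting $t\to\infty$ gives the same bound for $s$.

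By property 1, $q\le s$ on the four outcomes other than $*$, and
$$s_{00}-q_{00}=\mathbb P(X<0,Y<0,Z>0),$$
$$s_{10}-q_{10}\le\mathbb P(0<X<Z),\qquad s_{01}-q_{01}\le\mathbb P(0<Y<Z).$$
Consequently
$$\begin{aligned}s_{11}(s_{00}-q_{00})&\le s_{00}s_{11}-q_{00}q_{11}\le s_{10}s_{01}-q_{10}q_{01}+8C\varepsilon\\&\le\mathbb P(0<X<Z)+\mathbb P(0<Y<Z)+8C\varepsilon.\end{aligned}$$
Now put $\eta=-\xi^0$ and average. Since $D$ and $D'$ are independent given $\xi^0$, the left side averages to $\mathbb P(\mathcal A,Z'>0)$. □

In the next two subsections we place a pyramid in a larger structure set by means of random labels, independent of the noise. If the larger set has $\delta=0$, Lemma A.2 gives, for each $\varepsilon$, one noise law for which (B.1) holds in every placement. We show that for every noise law the average of the left side is at least about $1/72$, while the two probabilities on the right are small on average.

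### B.2 Assignments

**Lemma B.2.** *For some $n$, the $n\times n$ assignments have $\delta>0$.*

*Proof.* **The pyramid.** Let $L=3s+2$, and index rows and columns by $\pm1,\dots,\pm L$. Allow the diagonal entries and the entries of three directed cycles:
$$1\to2\to\dots\to L\to1,\qquad -1\to-2\to\dots\to-L\to-1,\qquad 1\to-1\to1.$$
These are the only nontrivial cycles on the allowed entries, and the third meets both others. So there are five allowed permutations. For a score matrix $W$, their gains over the identity are $0,X,Y,X+Y,Z$. Here
$$X=\sum_{i=1}^L(W_{i,i+1}-W_{ii}),\qquad Z=W_{1,-1}+W_{-1,1}-W_{11}-W_{-1,-1},$$
with $L+1$ read as $1$, and $Y$ is $X$ with all indices negated. This is a pyramid, with $u$ lowering the entry $(1,-1)$.

Give its rows and columns independent uniform labels $\rho_i,\gamma_j\in[n]$. An $n\times n$ matrix $w$ induces $W_{ij}=w_{\rho_i\gamma_j}$. Except with probability $\kappa\le4L^2/n$, the row labels are distinct and so are the column labels. The pyramid is then a fiber of the assignments.

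**Anticoncentration.** Fix any $w$, and put $g_0(i)=W_{i,1}-W_{i,-1}$. Let $R=g_0(i)-g_0(i')$ for two fixed indices $i,i'\in\{1,-1,L\}$. Let $I_R$ be $(0,R]$ if $R>0$, $[R,0)$ if $R<0$, and empty if $R=0$. We claim that, over the labels,
$$\mathbb P(X\in I_R)\le\beta:=4/\sqrt{s+1}.\tag{B.2}$$

For $1\le t\le s$, put
$$g_t(j)=W_{j,3t}-W_{j,3t+1},\qquad\Delta_t=g_t(3t-1)-2g_t(3t)+g_t(3t+1).$$
Also put $\Delta^{(j)}=g_0(1)+g_0(-1)+g_0(L)-3g_0(j)$. Then $|R|\le\frac23M$, where $M=\max\{|\Delta^{(i)}|,|\Delta^{(i')}|\}$.

For each $j\in\{i,i'\}$, the variables $\Delta^{(j)},\Delta_1,\dots,\Delta_s$ are the same function of disjoint sets of labels. They are thus independent and identically distributed. Hence $N_j=\#\{t:|\Delta_t|\ge|\Delta^{(j)}|\}$ stochastically dominates the uniform law on $\{0,\dots,s\}$. The count $N=\#\{t:|\Delta_t|\ge M\}=\min\{N_i,N_{i'}\}$ therefore satisfies
$$\mathbb E(N+1)^{-1/2}\le\frac2{s+1}\sum_{j=1}^{s+1}j^{-1/2}\le\beta.$$

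Exchanging $\gamma_{3t}$ and $\gamma_{3t+1}$ replaces $X$ by $X-\Delta_t$ and $\Delta_t$ by $-\Delta_t$. It preserves $R$, $M$ and the other $\Delta_{t'}$. Perform each exchange independently with probability $1/2$, which preserves the law of the labels. Given the original labels, $X$ is now a constant minus a uniformly random subset sum of the $\Delta_t$.

If $R\ne0$, at least $N$ of the terms exceed $|R|$ in absolute value. By the Littlewood–Offord lemma (Erdős, 1945), such a sum lies in a given interval of length $|R|$ with probability at most $2^{-N}\binom N{\lfloor N/2\rfloor}\le(N+1)^{-1/2}$. This proves (B.2). Negating all indices gives the corresponding bound for $Y$.

**The right side of (B.1).** Since $Z=g_0(-1)-g_0(1)$, each of the two probabilities averages to at most $\beta$.

**The left side.** Given $\xi^0,\xi^1,\xi^2$, the events $\{X>0>X'\}$ and $\{Y>0>Y'\}$ depend on disjoint labels and have the same probability $f$. The first says that $X(\xi^2)<X(\xi^0)<X(\xi^1)$. For fixed distinct labels this has probability $1/6$ over the noise. Hence
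$$\mathbb P(\mathcal A)=\mathbb Ef^2\ge(\mathbb Ef)^2\ge(1-\kappa)^2/36.$$

Exchanging $\gamma_1$ and $\gamma_{-1}$ negates $Z'$, and replaces $X$ by $X-R$ with $R=g_0(L)-g_0(1)$. A nonzero $X$ keeps its sign unless $X\in I_R$. Applying (B.2) to each of $X,Y,X',Y'$, we see that the exchange destroys $\mathcal A$ with probability at most $4\beta$. So $\mathbb P(\mathcal A,Z'>0)\ge\mathbb P(\mathcal A,Z'<0)-4\beta$. Also $\mathbb P(Z'=0)\le\kappa$.

If $\delta=0$, averaging (B.1) over the labels and letting $\varepsilon\to0$ now gives
$$\frac{(1-\kappa)^2}{72}-\frac\kappa2-2\beta\le2\beta+\kappa,$$
where the last term accounts for repeated labels. This is false when $s$ is large and $n$ is large in terms of $s$. □

### B.3 Spanning Trees

**Lemma B.3.** *The spanning trees of some connected planar graph have $\delta>0$.*

*Proof.* **The pyramid.** Take a triangle with one doubled side. Number the parallel edges $1,2$ and the others $3,4$. Replace each of edges $2$ and $4$ by a network of $2^\ell$ internally disjoint paths of length $\ell$. Call the resulting planar graph $H$.

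A spanning tree of $H$ either omits one edge from every path of a network, or keeps one path whole and omits one edge from each other path. In the second case we say that it uses the network. The best score with the network used exceeds the best score with it unused by the maximum, over its paths, of the least edge score on the path. Denote these values by $v_2,v_4$, and the scores of edges $1,3$ by $v_1,v_3$.

The pair of parts used is one of $23,13,24,14,34$. Name these $00,10,01,11,*$, in that order. Property 1 holds with
$$X=v_1-v_2,\qquad Y=v_4-v_3,\qquad Z=v_4-v_2.$$
Raising all scores in parts $1$ and $2$ gives property 2. The Gibbs probability of a pair is proportional to a product of weights of its two parts, which gives property 3.

**The host graph.** For each $m\ge|E(H)|$ there is a connected planar graph $G$ with $m$ marked edges such that every injection of $E(H)$ into the marked edges is realized by a minor isomorphic to $H$.

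To construct it, fix $m$ disjoint segments in the plane. For each injection, take a polygonal plane drawing of $H$ in which every edge contains its assigned segment. Such a drawing exists because a piecewise linear homeomorphism of the plane carries any finite list of disjoint segments to any other list of the same length. Overlay these finitely many drawings, place vertices where they meet or branch, and add edges if needed to connect the result. Mark one edge inside each segment. Each drawing is then a subdivision of $H$ in $G$, and contracts to the required minor.

**Concentration.** Fix a small $\kappa>0$. Choose $\ell$ with $(1-\kappa)^\ell+\exp(-(1+\kappa)^\ell)\le\kappa$, and then an even $m\ge|E(H)|^2/\kappa$. Label the edges of $H$ by independent uniform marked edges. Labels repeat with probability at most $\kappa$.

Fix $w\in\mathbb R^m$ with distinct entries, and give its $j$th smallest entry the rank $(j-\frac12)/m$. Call an entry *high* if its rank exceeds $\frac12$, and *central* if its rank is within $\kappa$ of $\frac12$.

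At most a fraction $(1-\kappa)/2$ of the entries lie above the central ones, and likewise below. So $v_2$ lies above them with probability at most $(1-\kappa)^\ell$, by a union bound over paths. It lies below them with probability at most $\exp(-(1+\kappa)^\ell)$, by independence of the paths. The same holds for $v_4$.

Thus, outside an event of probability $O(\kappa)$, the values $v_2,v_4$ are central and $v_1,v_3$ are not, for both $D$ and $D'$. The implied constant is absolute. The events on the right of (B.1) are $v_2<v_1<v_4$ and $v_2<v_3<v_4$, so they have probability $O(\kappa)$.

**The left side.** Up to probability $O(\kappa)$, the event $\mathcal A\cap\{Z'>0\}$ is the intersection of three events:

- edge $1$ is high for $D$ and not for $D'$;
- edge $3$ is high for $D'$ and not for $D$;
- $v_4>v_2$ at $D'$.

These are independent given the noise. The first two have the same probability $f$, since exactly half the entries of each vector are high. The third has probability at least $(1-\kappa)/2$ by symmetry.

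For a marked edge $e$, form a tournament on $\{0,1,2\}$ with $a\to b$ when $e$ is high for $\xi^b-\xi^a$. Some vertex has one incoming and one outgoing arc. By exchangeability, vertex $0$ does with probability at least $1/3$. In that case $e$ is high for exactly one of $D,D'$. So $2\,\mathbb Ef\ge1/3$, and
$$\mathbb P(\mathcal A,Z'>0)\ge\tfrac12\mathbb Ef^2-O(\kappa)\ge\tfrac1{72}-O(\kappa).$$
If $G$ had $\delta=0$, the average of (B.1) would give $1/72\le O(\kappa)$, which is false for small $\kappa$. □

## C PRODUCTS

*Proof of Proposition 1.* Let $\Theta$ be the test set of Lemma A.1. Put $K=|\Theta|$, $\gamma=\delta(\mathcal X)/2$ and $\rho=K!/K^K$. Fix a noise law $\nu$ for $\mathcal X^m$ and a map $\theta\mapsto\eta(\theta)$ on $\Theta^m$. Let $\omega>0$ be the overlap of $p_\theta$ and $Q^\nu_{\eta(\theta)}$, averaged over uniform $\theta\in\Theta^m$. It suffices to bound $\omega$.

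**Tilting the noise.** For $x=x^*(\eta(\theta))$, which is a function of $\xi$, put
$$g_\theta(\xi)=\min\{1,\ p_\theta(x)/Q^\nu_{\eta(\theta)}(x)\}.$$
The $\nu$-integral of $g_\theta$ over the event that the output is $x$ equals $\min\{p_\theta(x),Q^\nu_{\eta(\theta)}(x)\}$.

Let $U$ be the uniform law of $\boldsymbol\theta=(\theta^1,\dots,\theta^K)\in(\Theta^m)^K$. Let $P$ be the law of $(\boldsymbol\theta,\xi)$ with density proportional to $\prod_kg_{\theta^k}(\xi)$ relative to $U\otimes\nu$. Its normalizer is $\int(\mathbb E_\theta g_\theta)^K\,d\nu\ge\omega^K$, by Jensen's inequality. Write $x^k=x^*(\eta(\theta^k))$. Bounding all factors but the $k$th by one gives
$$P(\boldsymbol\theta,\ x^k=x)\le\omega^{-K}\,U(\boldsymbol\theta)\,p_{\theta^k}(x).\tag{C.1}$$

**Entropy.** For a factor $i\in[m]$, let $a_i$ be the relative entropy of the $P$-law of $(\theta^1_i,\dots,\theta^K_i)$ with respect to the uniform law. Let
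$$b_{ik}=\mathbb E_P\,\mathrm{KL}\big(P(x^k_i\in\cdot\mid\boldsymbol\theta)\ \big\|\ p_{\theta^k_i}\big).$$
By (C.1), the law of $(\boldsymbol\theta,x^k)$ has relative entropy at most $K\log(1/\omega)$ with respect to $U(\boldsymbol\theta)p_{\theta^k}(x)$. Both $U$ and $p_{\theta^k}$ are products over $i$. The chain rule and superadditivity of relative entropy therefore give $\sum_i(a_i+b_{ik})\le K\log(1/\omega)$. Summing over $k$,
$$\sum_i\Big(a_i+\sum_kb_{ik}\Big)\le K^2\log(1/\omega).$$

**One factor.** Let $\mathcal E_i$ be the event that $\theta^1_i,\dots,\theta^K_i$ list all of $\Theta$. It has probability $\rho$ under $U$. If $P(\mathcal E_i)\le\rho/2$, Pinsker's inequality gives $a_i\ge\rho^2/2$.

Otherwise, condition on any $\boldsymbol\theta\in\mathcal E_i$. The vectors $\eta(\theta^k)_i$ are then fixed. So $x_i^1,\dots,x_i^K$ are perturbed optimizers on $\mathcal X$ with a common noise law, the conditional law of $\xi_i$. By the choice of $\Theta$, one of them is at distance at least $\gamma$ from its target $p_{\theta^k_i}$. Pinsker's inequality gives $\sum_kb_{ik}\ge2\gamma^2P(\mathcal E_i)\ge\rho\gamma^2$.

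Hence $\log(1/\omega)\ge mK^{-2}\min\{\rho^2/2,\rho\gamma^2\}$. □

*Proof of Theorem 1(a) and (b).* Let $n_1$ be the size given by Lemma B.2. Restricting to block-diagonal permutations shows that the product of $\lfloor n/n_1\rfloor$ copies of the $n_1\times n_1$ assignments is a fiber of the $n\times n$ assignments.

The planar graph $G$ of Lemma B.3 is a minor of some $g_1\times g_1$ grid. A graph with a $g\times g$ grid minor thus has $\lfloor g/g_1\rfloor^2$ disjoint copies of $G$ as a minor. The product of their sets of spanning trees is a fiber.

In both cases, apply Proposition 1 and Lemma A.2. □

## D SUBSETS

*Proof of Theorem 1(c).* The $m$-subsets of $[2m]$ are a fiber of the $k$-subsets of $[n]$ whenever $k,n-k\ge m$. So it suffices to derive a contradiction from the assumption that they have $\delta=0$ for every $m$.

Under that assumption, Lemmas A.2 and A.3 give, for each $m$, a noise law on $\mathbb R^m$ with the following property. For every $\eta$, $S\subseteq[m]$ and $k\le|S|$, the set of the $k$ lowest elements of $S$ under $\eta+\xi$ has a law within $1/m$ of a Gibbs distribution. Here we use that taking complements maps Gibbs distributions to Gibbs distributions.

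**Step 1 (choosing the scores).** For $i\ne j$, let $P_{ij}=\mathbb P(\eta_i+\xi_i<\eta_j+\xi_j)$. If $-\eta$ is an independent copy of $\xi$, then $P_{ij}$ is uniform on $[0,1]$. The polynomial $\varphi(u)=u(1-u)(1-2u)^2$ has integral $1/30$ on $[0,1]$. We can therefore fix $\eta$ so that the average of $\varphi(P_{ij})$ over pairs is at least $1/30$.

**Step 2 (an independent limit).** Let $r_i$ be the rank of $\eta_i+\xi_i$ divided by $m$. Let $F_i^{(m)}$ be its law, identified with its distribution function. The space $\mathcal P$ of laws on $[0,1]$ is compact, so along a subsequence the empirical distribution of the $F_i^{(m)}$ converges to a law $\Pi$ on $\mathcal P$. For $F\sim\Pi$ we have $\mathbb EF(t)=t$. In particular, $F$ almost surely has no atom at any given $t$.

Gibbs distributions on $k$-subsets have nonpositive pairwise correlations, by Newton's inequalities. Thus, for $i\ne j$,
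$$\mathbb P(r_i\le t,\ r_j\le t)\le F_i^{(m)}(t)F_j^{(m)}(t)+3/m.$$
Take four independent copies $r^1,\dots,r^4$ of the rank vector, thresholds $t_1,\dots,t_4$, and a continuous $h:\mathcal P\to[0,1]$. The average
$$\frac1m\sum_ih(F_i^{(m)})\prod_{j=1}^4\mathbf 1\{r_i^j\le t_j\}$$
has variance $O(1/m)$, and its mean tends to $\mathbb E[h(F)\prod_jF(t_j)]$. So the empirical distribution of $(F_i^{(m)},r_i^1,\dots,r_i^4)$ converges in probability to the law of $F\sim\Pi$ together with four independent draws from $F$. A random sample of any fixed number $N$ of distinct indices therefore converges in law to $N$ independent copies of that limit.

Now let $F_1,\dots,F_N$ be independent with law $\Pi$, and draw $R_i\sim F_i$ independently. Unconditionally the $R_i$ are independent uniform variables. Hence there are no ties, and probabilities of order events pass to the limit. Let $q(B)$ be the probability, given the $F_i$, that $B$ indexes the $k$ lowest $R_i$. Then, almost surely,
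$$q(B_1)q(B_2)=q(B_3)q(B_4)\quad\text{whenever}\quad\mathbf 1_{B_1}+\mathbf 1_{B_2}=\mathbf 1_{B_3}+\mathbf 1_{B_4}.\tag{D.1}$$
Indeed, Gibbs distributions satisfy this identity. The expected squared difference of its two sides is a linear combination of probabilities of order events in four copies, and is $O(m^{-2})$ before the limit. Since $\varphi$ has degree four, the same argument gives
$$\mathbb E\,\varphi\big(\mathbb P(R_1<R_2\mid F_1,F_2)\big)\ge1/30.\tag{D.2}$$

**Step 3 (one variance computed twice).** Fix a Borel set $A\subseteq\mathcal P$ and put
$$v(t)=\mathbb E[F(t)(1-F(t))],\quad v_A(t)=\mathbb E[F(t)(1-F(t));F\in A],\quad\alpha(t)=\mathbb E[F(t);F\in A].$$
All three functions are $1$-Lipschitz, and $v(0)=v(1)=0$. Take $t$ such that $v(t)>0$ and $\lambda=\alpha'(t)$ exists. Put $\lambda_0=v_A(t)/v(t)$. We show that $\lambda=\lambda_0$.

Let $k=\lfloor tN\rfloor$ and $a_i=\mathbf 1\{F_i\in A\}$. Let $B,B'$ be the lowest $k$-sets of two conditionally independent samples $R,R'$ from the same $F_i$. Consider
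$$T=\sum_ia_i(\mathbf 1_B(i)-\mathbf 1_{B'}(i))=\sum_i(a_i-\lambda)(\mathbf 1_B(i)-\mathbf 1_{B'}(i)).$$

By (D.1), given the $F_i$ and $\mathbf 1_B+\mathbf 1_{B'}$, the set $B\setminus B'$ is a uniformly random half of $B\triangle B'$. Suppose the latter has $M\ge2$ elements, a fraction $\bar a$ of which have $a_i=1$. The conditional second moment of $T$ is then $M^2\bar a(1-\bar a)/(M-1)$. The set $B$ differs from $\{i:R_i\le t\}$ in $o_P(N)$ elements, and likewise for $B'$. So $M/N\to2v(t)$ and $\bar a\to\lambda_0$ in probability. Bounded convergence gives
$$\mathbb ET^2/N\to2v(t)\lambda_0(1-\lambda_0).$$

For the second computation, note that the $k$th order statistic of $R$ is $t+O_P(N^{-1/2})$. The mean $\alpha(u)-\lambda u$ of $(a_i-\lambda)\mathbf 1\{R_i\le u\}$ has derivative zero at $u=t$. The associated empirical process is asymptotically equicontinuous in $u$ (van der Vaart, 1998, Lemma 19.24). Hence
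$$T=\sum_i(a_i-\lambda)\big(\mathbf 1\{R_i\le t\}-\mathbf 1\{R_i'\le t\}\big)+o_P(\sqrt N).$$
So $T/\sqrt N$ tends to a centered normal law of variance $2v(t)[\lambda_0(1-\lambda_0)+(\lambda-\lambda_0)^2]$. Fatou's lemma forces $\lambda=\lambda_0$.

**Step 4 (the limit is logistic).** Let $I$ be a component of the open set $\{v>0\}$. Integrate $\alpha'=v_A/v$ between points $s<t$ of $I$. Since $A$ is arbitrary, almost every $F$ satisfies
$$F(t)-F(s)=\int_s^t\frac{F(u)(1-F(u))}{v(u)}\,du.$$
This holds first for rational $s,t$, and then for all $s,t\in I$ by right continuity.

Let $\psi$ be a primitive of $1/v$ on $I$. It maps $I$ onto $\mathbb R$, because $v$ is Lipschitz and vanishes at both ends. On $I$, the function $F$ is therefore identically $0$, identically $1$, or equal to $1/(1+e^{\vartheta-\psi})$ for some real $\vartheta$. In the last case $F$ is concentrated on $I$, and we say that it has type $I$.

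By Fubini's theorem, almost every $F$ takes values in $\{0,1\}$ almost everywhere on $\{v=0\}$. So almost every $F$ with no type is a point mass outside $\{v>0\}$. Thus $\mathbb P(R_1<R_2\mid F_1,F_2)\in\{0,1\}$ unless $F_1$ and $F_2$ have the same type.

**Step 5 (four logistic elements).** Condition on $F_1,\dots,F_4$ having a given type of positive probability. Their parameters $\vartheta_i$ are independent and identically distributed. The variable $\psi(R_i)$ has distribution function $G_i(y)=1/(1+e^{\vartheta_i-y})$. For a pair $B$, conditioning on the larger of its two values gives
$$q(B)=\exp\Big(\sum_{i\notin B}\vartheta_i\Big)\sum_{j\in B}b_j,\qquad b_j=\int e^{-2y}\,(1-G_j(y))\prod_{i=1}^4G_i(y)\,dy.$$
Here $b_i=b_j$ exactly when $\vartheta_i=\vartheta_j$.

The identity $q(12)q(34)=q(13)q(24)$ becomes $(b_1-b_4)(b_3-b_2)=0$. So almost surely $\vartheta_1=\vartheta_4$ or $\vartheta_2=\vartheta_3$. These events are independent and equally likely, so each has probability one. Hence $\vartheta$ is almost surely constant within the type.

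It follows that $\mathbb P(R_1<R_2\mid F_1,F_2)\in\{0,\frac12,1\}$ almost surely. These are zeros of $\varphi$, which contradicts (D.2). □

## E UPPER BOUNDS

*Proof of Theorem 2(a).* **Parallel extension.** Replace an element $e$ by two elements $e',e''$. A structure that contained $e$ now contains exactly one of them, and any other structure contains neither. We show that this preserves $\delta=0$.

Take $\nu$ with a density and calibrated error below $\varepsilon$. Put $\xi_{e''}=\xi_e$ and $\xi_{e'}=\xi_e+\tau V$, with $V$ uniform on $[0,1]$ and independent of $\xi$.

A Gibbs draw on the extension consists of a Gibbs draw on the original set at $\theta_e=\log(\exp\theta_{e'}+\exp\theta_{e''})$, followed by an independent choice of $e'$ with probability $\lambda=\exp(\theta_{e'}-\theta_e)$. Choose $\eta$ with error below $\varepsilon$ for the original draw, and put
$$\eta_{e''}=\eta_e,\qquad\eta_{e'}=\eta_e-\tau(1-\lambda).$$
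Then $e'$ beats $e''$ exactly when $V>1-\lambda$. Given $V$, the remaining optimization is the original one with $\xi_e$ shifted by at most $\tau$. By continuity of translation in $L^1$, its law changes by $o(1)$ as $\tau\to0$, uniformly in $\eta$, $\lambda$ and $V$. The extension thus has error at most $\varepsilon+o(1)$.

**Induction.** Complementing all structures preserves $\delta$, as one sees by negating $\theta$, $\eta$ and $\xi$. Subdividing an edge is a parallel extension for the complements of spanning trees, so it too preserves $\delta=0$. Adding a loop or a pendant edge only adds a constant coordinate.

A connected graph with at least one edge and no $K_4$ minor has a loop, two parallel edges, or a vertex of degree at most two (Dirac, 1952). It is therefore built from a single vertex by these four operations. □

*Proof of Theorem 2(b).* We use matrix scaling as in Linial et al. (2000). Choose $u,y$ so that $S_{ij}=e^{\theta_{ij}+u_i+y_j}$ is doubly stochastic. If $\sigma(i)$ maximizes $\theta_{ij}+y_j+\xi_{ij}$ over $j$ for every row $i$, then $\sigma$ is the optimal assignment. For Gumbel noise this gives
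$$Q_\theta(\sigma)\ge\prod_iS_{i\sigma(i)}=\operatorname{perm}(S)\,p_\theta(\sigma).$$
Finally, $\operatorname{perm}(S)\ge n!/n^n\ge e^{-n}$ for doubly stochastic $S$ (Egorychev, 1981; Falikman, 1981). □

*Proof of Theorem 2(c).* Delete the loops, and let $\mu$ be the marginals of $p_\theta$, so that $\sum_e\mu_e=r$. Use independent standard Gumbel noise with $\eta_e=\log\mu_e$. A basis $B$ wins if its elements have the $r$ largest perturbed scores. Summing over their orders gives
$$Q_\eta(B)\ge r!\prod_{e\in B}\frac{\mu_e}r\ge e^{-r}\prod_{e\in B}\mu_e.$$
The entropy of a Gibbs distribution on matroid bases is at least $\sum_e\mu_e\log(1/\mu_e)$ (Anari et al., 2018). Hence $\mathrm{KL}(p_\theta\|Q_\eta)\le r$. The overlap of two distributions is at least $\frac12e^{-\mathrm{KL}}$ (Tsybakov, 2009, Lemma 2.6). □
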